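\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\hS}{\widehat S}
\newcommand{\hH}{\widehat H}
\newcommand{\hG}{\widehat G}
\newcommand{\Rc}{\widehat R_{\mathrm{corr}}}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E_n}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How Certain Can Uncertainty Be? Sharp Rates for the Integrated Variance of Greenwood's Estimator under Adaptive Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

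\begin{abstract}
Greenwood's formula applies to censoring that depends on the observed history. Its recent extension to variances assumes i.i.d.\ censoring, under which the sampling variance of Greenwood's estimator is on the scale $n^{-3}$. We determine how small this variance, integrated over a fixed time interval, can be without that assumption. For i.i.d.\ lifetimes with a positive hazard, we consider all independent censoring schemes in the counting-process sense that keep a fixed feasible fraction $\rho$ of the sample at risk with probability at least one half. If the interval starts before the median lifetime, the minimal integrated variance has exact order $n^{-10/3}$. If it starts after the median, the exact order is $n^{-7}$ for $\rho$ below an explicit threshold and $n^{-10/3}$ above it. A progressive Type-II plan fixed in advance attains the order $n^{-7}$. Under this plan Greenwood confidence intervals remain asymptotically valid, but the extended formula overstates the variance of Greenwood's estimator by a factor of order $n^4$. With at most $B$ censored subjects, for $B$ up to a small multiple of $n$, the minimal order is $n^{-3}(1+B^2/n)^{-1/3}$. Finally, when its limiting variance is positive, the extended formula tolerates $o(\sqrt n)$ adaptive withdrawals on top of i.i.d.\ censoring, and no estimator that is not told the withdrawal rule tolerates more.
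\end{abstract}

\noindent\textbf{Keywords:} Cube-root asymptotics; Greenwood estimator; Independent censoring; Progressive censoring; Variance lower bound.

\section{Introduction}

Standard errors of survival curves are often reused as data, for instance when studies are weighted or compared. It then matters how much a reported standard error would vary if the study were repeated. A repetition includes the rule by which follow-up is ended, and this rule may react to the data. In life testing, for example, surviving units are commonly taken off test when other units fail \citep{BC14}.

The usual standard error of the Kaplan--Meier estimator \citep{KM58} is the square root of Greenwood's estimator $\hG_n(t)$ \citep{Gre26}. Large-sample theory under i.i.d.\ censoring goes back to \citet{BC74}. The counting-process approach of \citet{Aal78} and \citet{Gil80} allows censoring to depend on the past, as long as it leaves the failure intensity of the subjects at risk unchanged; see \citet{ABGK93}, and \citet{Bor04} for progressive censoring.

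The variability of $\hG_n(t)$ itself has been studied only recently. Under i.i.d.\ censoring, \citet{Rod26} proves a central limit theorem for $n\hG_n(t)$ with a limiting variance $v_G(t)$. In the same model, \citet{Rod24} shows that $n^3\Var\{\hG_n(t)\}\to v_G(t)$ and constructs a count-based estimator $\Rc(t)$ of this sampling variance, which is relatively consistent when $v_G(t)>0$. A finite-sample concentration bound for Greenwood's estimator is given by \citet{CP26}. Since $\Rc$ uses the same counts as Greenwood's formula, one may ask whether it has the same range of validity. More fundamentally, how small can the variance of Greenwood's estimator be under independent censoring? We know of no earlier lower bound in this generality.

A simple example shows that $n^{-3}$ is not the answer. Take an odd number $n$ of subjects and follow all of them up to the sample median. At that failure, and at each later one, withdraw one survivor. At fixed times beyond the population median with positive survival probability, Greenwood's estimator is then $(4n)^{-1}\{1+O_p(n^{-2})\}$ and its variance is $O(n^{-7})$. The estimator $\Rc$ is still of order $n^{-3}$.

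We show that this example is extremal. Consider i.i.d.\ lifetimes with a positive hazard, and schemes that keep a fixed fraction of the sample at risk with probability at least one half. The variance integrated over a fixed interval is then never of smaller order than $n^{-7}$. If the interval starts before the median, or if the retained fraction exceeds an explicit threshold, the minimal order is $n^{-10/3}$ instead. We also find the minimal order under a limit on the number of withdrawals, and we identify $\sqrt n$ as the number of adaptive withdrawals at which the results of \citet{Rod24} break down. The lower bounds concern the integrated variance, and hence the maximal variance over the interval. They are not claimed at a single preassigned time.

The rate $n^{-7}$ comes from an exact cancellation in Greenwood's formula. The rate $n^{-10/3}$ comes from a control problem in which withdrawals steer the drift of $\hG_n$. That problem is in the spirit of the finite-fuel and bounded-variation tracking problems of \citet{BaC67} and \citet{Kar83}, although we use none of their results. The balance between a parabola and diffusive noise, and the dyadic maximal bound that quantifies it, are taken from cube-root asymptotics \citep{KP90}.

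Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the rates. Section~\ref{sec:path} develops the pathwise identities, from which Sections~\ref{sec:seven} and~\ref{sec:ten} derive the two regimes. Section~\ref{sec:Rcorr} draws the consequences for $\Rc$, and Section~\ref{sec:disc} discusses scope and open cases. Two auxiliary lemmas are proved in the Appendix.

\section{Model, Notation, and Assumptions}
\label{sec:setup}

\subsection{Lifetimes and censoring schemes}

Fix $0<a<b<\infty$. We assume the following throughout.

\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em]
\item \textbf{Lifetimes.} $T_1,\dots,T_n$ are i.i.d.\ with survival function $S=e^{-\Lambda}$ on $[0,b]$, where $\Lambda(t)=\int_0^t\lambda(u)\,du$ and $\lambda$ is positive and integrable on $[0,b]$.
\item \textbf{Independent censoring.} The lifetimes and the censoring times $C_1,\dots,C_n\in[0,\infty]$ are stopping times of a filtration $(\F_t)$ satisfying the usual conditions. Each process $\one\{T_i\le t\}-\Lambda(T_i\wedge t)$ is an $(\F_t)$-martingale on $[0,b]$.
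\end{enumerate}

A choice of filtration and censoring times as in (A2) is called a \emph{scheme}, and may depend on $n$. This is independent right censoring in the sense of \citet[Section~III.2]{ABGK93}. It includes fixed, Type-II and progressive censoring. It also includes \emph{random censorship}, where the $C_i$ are i.i.d.\ with a fixed distribution and independent of the lifetimes.

The observed data are $(T_i\wedge C_i,\one\{T_i\le C_i\})$, $i=1,\dots,n$. The numbers at risk, of observed failures, and of withdrawals are
\[
Y(t)=\sum_i\one\{T_i\wedge C_i\ge t\},\quad
N(t)=\sum_i\one\{T_i\le t\wedge C_i\},\quad
W(t)=\sum_i\one\{C_i\le t,\ C_i<T_i\}.
\]
Thus $Y(t+)=n-N(t)-W(t)$, and $M(t)=N(t)-\int_0^tY(u)\lambda(u)\,du$ is a martingale. In our constructions, the subjects withdrawn are always those with the smallest indices among the survivors still under observation.

\subsection{Kaplan--Meier and Greenwood quantities}

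The observed failure times $t_1<t_2<\cdots$ in $[0,b]$ are almost surely distinct. With $n_j=Y(t_j)$, put
\[
\hS_n(t)=\prod_{t_j\le t}\Bigl(1-\frac1{n_j}\Bigr),\qquad
\hH_n(t)=\sum_{t_j\le t}\frac1{n_j(n_j-1)},\qquad
\hG_n(t)=\hS_n(t)^2\hH_n(t).
\]
The corrected estimator of \citet{Rod24} is
\begin{equation}
\label{eq:Rcorr}
\begin{aligned}
\Rc(t)=\hS_n(t)^4\Bigl[\,&2\hH_n(t)^3+\sum_{t_j\le t}\frac1{n_j(n_j-1)^3}
-4\hH_n(t)\sum_{t_j\le t}\frac1{n_j(n_j-1)^2}\\
&+2\sum_{t_i<t_j\le t}\frac{2nn_i-n_i^2-n+n_i}{(n-1)n_i^2n_j(n_i-1)^2(n_j-1)}\Bigr].
\end{aligned}
\end{equation}
As in that paper, $\hH_n$, $\hG_n$ and $\Rc$ are set to zero after a failure with $n_j=1$. The $n_j$ are distinct integers, so $0\le\hG_n\le1$ on every sample.

\subsection{Results under random censorship}

Assume random censorship, write $y(u)=P(T_1\wedge C_1\ge u)$, and suppose $y(b)>0$. Fix $t\in(0,b]$ and let $h(t)=\int_0^t\lambda(u)/y(u)\,du>0$. By \citet[Theorem~6.2 and Proposition~6.5]{Rod24}, there is a number $v_G(t)\ge0$ such that
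\begin{equation}
\label{eq:known}
n^3\Rc(t)\xrightarrow{P}v_G(t),\qquad
n^3\Var\{\hG_n(t)\}\to v_G(t),\qquad
E\hG_n(t)=\frac{S(t)^2h(t)}{n}+o(n^{-3/2}).
\end{equation}
We use these results only in the proof of Theorem~\ref{thm:tolerance}.

\subsection{Variance criterion and conventions}

We evaluate a scheme by the integrated sampling variance
\[
V_n=\int_a^b\Var\{\hG_n(t)\}\,\lambda(t)\,dt .
\]
Withdrawing everyone at time zero gives $V_n=0$, so some positivity condition is needed. For $0<\rho<S(b)$, let
\[
\En=\{Y(b)\ge\rho n\},\qquad
\mathcal C_n(\rho)=\{\text{schemes with }P(\En)\ge1/2\}.
\]
The critical fraction will be
\[
\rho^*=
\begin{cases}
0,&S(a)>1/2,\\[0.5ex]
\dfrac{S(b)^2}{2S(a)\{1-S(a)\}},&S(a)\le1/2.
\end{cases}
\]
In both cases $\rho^*\le S(b)^2/S(a)<S(b)$.

All bounds are asserted for sufficiently large $n$. The positive constants $c,C$ may change from line to line. These constants, those implicit in $O(\cdot)$, and the required size of $n$ may depend on fixed parameters such as $S(a)$, $S(b)$ and $\rho$, but not on the scheme. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$.

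\section{Minimal Variance of Greenwood's Estimator}
\label{sec:main}

The first theorem describes the two regimes.

\begin{theorem}[Minimal variance under independent censoring]
\label{thm:main}
Assume \textup{(A1)--(A2)} and let $0<\rho<S(b)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\rho>\rho^*$, and in particular whenever $S(a)>1/2$, then
\[
\boxed{\ \inf_{\mathcal C_n(\rho)}V_n\asymp n^{-10/3}.\ }
\]
\item If $S(a)<1/2$ and $\rho<\rho^*$, then
\[
\boxed{\ \inf_{\mathcal C_n(\rho)}V_n\asymp n^{-7}.\ }
\]
This order is attained by a progressive Type-II plan, which withdraws a preassigned number of subjects at each failure.
\end{enumerate}
The bound $V_n\ge cn^{-7}$ holds on $\mathcal C_n(\rho)$ in all cases. The same statements hold for $\sup_{a\le t\le b}\Var\{\hG_n(t)\}$ in place of $V_n$.
\end{theorem}

The second theorem interpolates between the uncensored rate and the rate in (i).

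\begin{theorem}[Minimal variance with a limited number of withdrawals]
\label{thm:budget}
Assume \textup{(A1)--(A2)} and fix $0<\alpha<S(b)-\rho^*$. Uniformly over integers $0\le B\le\alpha n$,
\[
\boxed{\ \inf_{\text{schemes with }W(b)\le B\text{ a.s.}}V_n\ \asymp\ n^{-3}\Bigl(1+\frac{B^2}{n}\Bigr)^{-1/3}.\ }
\]
\end{theorem}

Thus the order of the variance can be changed by censoring a vanishing fraction of the sample, provided that $B/\sqrt n\to\infty$. The scheme that attains the rates in Theorems~\ref{thm:main}(i) and~\ref{thm:budget} uses the true hazard. The lower bounds apply whether or not a scheme does so.

\section{Pathwise Framework}
\label{sec:path}

Replacing $t$ by $\Lambda(t)$ preserves the class of schemes and the criterion $V_n$. In all proofs we therefore take $\lambda\equiv1$ and $S(t)=e^{-t}$. We drop the index $n$ from $\hS_n$ and $\hH_n$, and write
\[
g(t)=n\hG_n(t),\qquad
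\sigma=b\wedge\inf\{t\ge0:Y(t+)<\rho n\},\qquad
\xi_n=\sup_{t\le\sigma}|\hS(t)-e^{-t}|.
\]
Always $0\le g\le n$. On $[0,\sigma]$ we have $Y\ge\rho n$ and hence $g\le n\hH\le C$. On $\En$ we have $\sigma=b$. Appendix Lemma~\ref{lem:mart} gives $E\xi_n^4\le Cn^{-2}$.

\subsection{Jumps of Greenwood's estimator}

The process $g$ moves only at observed failures. A failure lowers the factor $\hS^2$ and raises the factor $\hH$, and these effects can cancel. Define
\[
\eta(m)=\frac{m-1}{m(2m-1)}=\frac1m-\frac1{2m-1}.
\]
For a failure at time $t$ with risk-set size $m\ge2$, we call $\varepsilon=\eta(m)-\hH(t-)$ its \emph{imbalance}.

\begin{lemma}[Jump and pairing identities]
\label{lem:pair}
The following hold for every strictly decreasing sequence of risk-set sizes in $\{2,\dots,n\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A failure with risk-set size $m$ and imbalance $\varepsilon$ changes $g$ by
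\begin{equation}
\label{eq:jump}
n\hS(t-)^2\,\frac{2m-1}{m^2}\,\varepsilon .
\end{equation}
If $m\ge\rho n$, the factor multiplying $\varepsilon$ lies in $[\rho,2/\rho]$.
\item If the next failure has risk-set size $m-2$, its imbalance is
\begin{equation}
\label{eq:pair}
\varepsilon-\frac{3}{(m-1)(m-2)(2m-1)(2m-5)}.
\end{equation}
\end{enumerate}
Moreover, $m^2\{\eta(m-1)-\eta(m)\}\to1/2$ as $m\to\infty$.
\end{lemma}

\begin{proof}
With $H=\hH(t-)$, the jump of $g$ is $n\hS(t-)^2$ times
\[
\Bigl(1-\frac1m\Bigr)^2\Bigl\{H+\frac1{m(m-1)}\Bigr\}-H=\frac{m-1}{m^3}-\frac{2m-1}{m^2}H .
\]
This is \eqref{eq:jump}. The bounds on the factor follow from $1\ge\hS(t-)\ge\prod_{i=m+1}^n(1-1/i)=m/n$. In (ii), the imbalance changes by
\[
\eta(m-2)-\eta(m)-\frac1{m(m-1)}=\frac1{(m-1)(m-2)}-\frac4{(2m-1)(2m-5)},
\]
and $(2m-1)(2m-5)-4(m-1)(m-2)=-3$. Finally,
\[
\eta(m-1)-\eta(m)=\frac1{m(m-1)}-\frac2{(2m-1)(2m-3)}.\qedhere
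\]
\end{proof}

One withdrawal per failure therefore preserves the imbalance up to order $m^{-4}$. Any other number of withdrawals changes it by at least the order $m^{-2}$.

\subsection{Drift and the role of the median}

Whenever $Y(t+)\ge\rho n$, define
\[
r(t)=\frac{n\hS(t)}{Y(t+)},\qquad \beta(t)=r(t)\hS(t)-2g(t).
\]
The process $r$ starts from one and is unchanged by failures. A withdrawal from a risk set of size $m$ multiplies it by $m/(m-1)$. Hence $r$ is nondecreasing, $1\le r\le1/\rho$, and $|\beta|\le C$. By \eqref{eq:jump}, on $(0,\sigma]$,
\begin{equation}
\label{eq:drift}
dg=J\,dN,\qquad |J|\le C/n,\qquad J(t)Y(t)=\beta(t-)+O(n^{-1}),
\end{equation}
with $J$ predictable. Thus $\beta$ is the drift of $g$, up to $O(n^{-1})$. Term by term one checks that
\begin{equation}
\label{eq:Hrep}
n\hH(t)=\sum_{t_j\le t}r(t_j-)\Bigl\{\frac1{\hS(t_j)}-\frac1{\hS(t_j-)}\Bigr\},\qquad t\le\sigma .
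\end{equation}
For $t<\sigma$, the monotonicity of $r$ then gives
\begin{equation}
\label{eq:sandwich}
\hS(1-\hS)\le g\le r\hS(1-\hS),\qquad \beta\ge r\hS(2\hS-1).
\end{equation}
In particular, no scheme can make the drift vanish before the median. The next lemma extends this obstruction to all $\rho>\rho^*$.

\begin{lemma}[Non-vanishing drift]
\label{lem:drift}
If $\rho>\rho^*$, there is $\gamma>0$ such that every scheme in $\mathcal C_n(\rho)$ satisfies
\[
\int_a^bP(A_s\cap\En)\,ds\ge\gamma,\qquad\text{where }
A_s=\{Y(s+)\ge\rho n,\ |\beta(s)|\ge\gamma\}\in\F_s .
\]
\end{lemma}

\begin{proof}
Let $\zeta_n=\xi_n+\sup_{t\le\sigma}|g(t)-\int_0^t\beta(s)\,ds|$. By \eqref{eq:drift} and Lemma~\ref{lem:mart}, $\zeta_n\to0$ in probability, uniformly over schemes. Since $|\beta|\le C$ and $P(\En)\ge1/2$, it suffices to show that $I=\int_a^b|\beta(s)|\,ds\ge c$ on $\En$ whenever $\zeta_n$ is below a small constant.

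If $S(a)>1/2$, then \eqref{eq:sandwich} bounds $\beta$ away from zero on a fixed interval starting at $a$.

Otherwise, $\rho>\rho^*$ allows us to choose $b'\in(a,b)$ with
\[
\chi:=2S(a)\{1-S(a)\}-S(b')^2/\rho>0 .
\]
For $t\in[b',b)$ we have $g(t)\ge g(a)-I-2\zeta_n$, and $g(a)\ge\hS(a)\{1-\hS(a)\}$. Consequently
\[
\beta(t)\le\hS(t)^2/\rho-2g(t)\le-\chi+2I+C\zeta_n .
\]
Integration gives $I\ge(b-b')(\chi-2I-C\zeta_n)$, and hence $I\ge c$.
\end{proof}

\section{Derivation of the Rate \texorpdfstring{$n^{-7}$}{n\^{}(-7)}}
\label{sec:seven}

\subsection{A progressive Type-II construction}

The plan first brings the imbalance to $O(n^{-3})$ and then withdraws one subject per failure.

\begin{proposition}[Paired withdrawals]
\label{prop:up7}
If $S(a)<1/2$ and $\rho<\rho^*$, there is a progressive Type-II plan with
\[
P(\En)\ge1-Ce^{-cn},\qquad \sup_{a\le t\le b}\Var\{\hG_n(t)\}\le Cn^{-7}.
\]
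\end{proposition}

\begin{proof}
\emph{The plan.} Choose $q\in(S(a),1/2)$ with $2q(1-q)\rho<S(b)^2$. Put
\[
m_0=\Bigl\lfloor\frac{nq}{2(1-q)}\Bigr\rfloor,\qquad
\psi(l)=\frac1{l(l-1)}+\frac1{(l-1)(l-2)}=\frac2{l(l-2)} .
\]
Let $k$ be the largest positive integer for which $x:=1/k-1/n-\eta(m_0)\ge\psi(n)$. Since $n\eta(m_0)\to(1-q)/q$, we have $k/n\to q$, and so $m_0<k$. By maximality of $k$, and because $2+q^{-2}<2q^{-2}$,
\[
\psi(n)\le x<\psi(n)+\frac1{k(k+1)}\le\psi(k+2).
\]
Consecutive values of $\psi$ on $\{k+2,\dots,n\}$ differ by $O(n^{-3})$. Hence some $l\in\{k+2,\dots,n-1\}$ satisfies $|\psi(l)-x|\le Cn^{-3}$. Withdraw subjects at failure times so that the successive risk-set sizes $n_j$ are
\[
n,n-1,\dots,l+1;\qquad l-2,l-3,\dots,k+1;\qquad m_0,\ m_0-2,\ m_0-4,\dots
\]
The middle run may be empty, and the last run continues until the sample is exhausted.

\emph{The path.} Let $j_0$ be the number of failures in the first two runs, and let $j_1$ be the last index with $n_{j}\ge\rho n$. After $j_0$ failures,
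\[
\hH=\frac1k-\frac1n-\psi(l)=\eta(m_0)+O(n^{-3}).
\]
By \eqref{eq:pair}, each failure with index $j_0<j\le j_1$ therefore has imbalance $O(n^{-3})$. The risk-set sizes are deterministic, so $g(t)=\phi_{N(t)}$ for a deterministic sequence $(\phi_j)$. By \eqref{eq:jump},
\begin{equation}
\label{eq:flat}
|\phi_j-\phi_{j-1}|\le Cn^{-3},\qquad j_0<j\le j_1 .
\end{equation}

\emph{The number of failures.} Only the hazard on $[0,b]$ matters, so we may take the lifetimes to be standard exponential on $[0,\infty)$. With $t_0=0$, the spacings $t_j-t_{j-1}$ are then independent and exponential with rates $n_j$. Put $\bar t_j=\sum_{i\le j}1/n_i$. Bernstein's inequality gives
\[
P(|t_j-\bar t_j|\ge s)\le2e^{-cns^2},\qquad j\le j_1,\quad 0\le s\le1 .
\]
Furthermore,
\[
\bar t_{j_0}\to-\log q<a,\qquad \bar t_{j_1}\to-\tfrac12\log\{2q(1-q)\rho\}>b .
\]
Thus $\mathcal G=\{t_{j_0}\le a,\ t_{j_1}>b\}\subseteq\En$ has probability at least $1-Ce^{-cn}$.

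For $t\in[a,b]$ define $j(t)\in[j_0,j_1)$ by $\bar t_{j(t)}\le t<\bar t_{j(t)+1}$. Consecutive $\bar t_j$ differ by at least $1/n$. On $\mathcal G$, the inequality $|N(t)-j(t)|>i$ therefore forces $|t_j-\bar t_j|\ge i/n$ for one of the indices $j=j(t)-i$ and $j=j(t)+i+1$, this index being in $[j_0,j_1]$. Hence
\[
P(\mathcal G,\ |N(t)-j(t)|>i)\le4e^{-ci^2/n},\qquad E[\{N(t)-j(t)\}^2\one_{\mathcal G}]\le Cn .
\]
Together with \eqref{eq:flat} and $0\le g\le n$, this yields
\[
\Var\{g(t)\}\le E\{g(t)-\phi_{j(t)}\}^2\le Cn^{-6}\cdot n+Cn^2e^{-cn}\le Cn^{-5}.\qedhere
\]
\end{proof}

\begin{remark}[The example of the Introduction]
The plan depends only on $n$ and $q$. For odd $n=2m_0-1$ no tuning is needed, since the uncensored sample reaches the risk-set size $m_0$ with
\[
\hH=\frac1{m_0}-\frac1n=\eta(m_0),\qquad g=\frac{1-n^{-2}}4 .
\]
The failure with risk-set size $m_0$ is the sample median. If pairing starts there, the last two steps of the proof apply with $q=1/2$ and any $\rho<2S(b)^2$. For $S(a)<1/2$ they give $\Var\{\hG_n(t)\}=O(n^{-7})$ and $4n\hG_n(t)=1+O_p(n^{-2})$, uniformly on $[a,b]$.
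\end{remark}

\subsection{The universal lower bound}

The proof shows that a scheme with very small variance must pair failures with withdrawals exactly. The remainder in \eqref{eq:pair} then accumulates with one sign.

\begin{proposition}[Universal lower bound]
\label{prop:low7}
For every $0<\rho<S(b)$, each scheme in $\mathcal C_n(\rho)$ has $V_n\ge cn^{-7}$.
\end{proposition}

\begin{proof}
Write $U=\int_a^b\Var\{g(t)\}\,dt$. We must show that $U\ge cn^{-5}$. Fix $a<b_1<b_2<b$, put $x=\rho/(10n^2)$, and let $\mathcal J$ be the event that $g$ has a jump of absolute size at least $x$ in $(a,b_2]$.

\emph{Step 1: the cost of one large jump.} Fix $u\in[a,b]$ and let $s=u-1/n$ and $X=g(u)-g(s)$. By Lemma~\ref{lem:mart}(b) and $Y\le n$, after any stopping time in $[s,u]$ the conditional probability of no further failure up to $u$ is at least $e^{-1}$. The Cauchy--Schwarz inequality therefore gives
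\[
\Var(X\mid\F_s)\ge P(X=0\mid\F_s)\,E(X^2\mid\F_s)\ge e^{-1}E(X^2\mid\F_s).
\]
If $g$ has a jump of absolute size at least $x$ in $(s,u]$, then the stopping time $\inf\{t>s:|g(t)-g(s)|\ge x/2\}$ is at most $u$. If no further failure follows up to $u$, then $|X|\ge x/2$. Hence
\[
\Var\{g(u)\}\ge e^{-1}EX^2\ge\frac{x^2}{4e^2}\,P\{g\text{ has such a jump in }(u-1/n,u]\}.
\]
A jump at $t\in(a,b_2]$ lies in this window for all $u\in[t,t+1/n)$. Integration over $u$ gives $U\ge x^2P(\mathcal J)/(4e^2n)$. This proves the claim if $P(\mathcal J)\ge1/8$.

Assume from now on that $P(\mathcal J)<1/8$, and let
\[
\Omega=\En\cap\mathcal J^c\cap\{N(b_2)>N(b_1)\}.
\]
By Lemma~\ref{lem:mart}(b), $P\{\En,\ N(b_2)=N(b_1)\}\le e^{-\rho n(b_2-b_1)}$. Thus $P(\Omega)\ge1/3$.

\emph{Step 2: on $\Omega$ the risk sets are determined at time $a$.} By Lemma~\ref{lem:pair}(i), on $\Omega$ each failure in $(a,b_2]$ has imbalance less than $1/(10n^2)$ in absolute value. On the integers in $[\rho n/2,n]$, the function $\eta$ decreases in steps of at least $1/(3n^2)$. For any number $H$, at most one such integer $m$ can therefore satisfy
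\begin{equation}
\label{eq:unique}
|\eta(m)-H|<\frac1{7n^2}.
\end{equation}
Let $\Omega_0\in\F_a$ be the event that \eqref{eq:unique}, with $H=\hH(a)$, has an integer solution $m_0\in[\rho n,Y(a+)]$. Then $\Omega\subseteq\Omega_0$, and on $\Omega$ the first failure after $a$ has risk-set size $m_0$. After a failure with risk-set size $m\ge\rho n$ and absolute imbalance below $1/(10n^2)$, identity \eqref{eq:pair} shows that $m-2$ solves \eqref{eq:unique} for the updated value of $\hH$. By induction, on $\Omega$ the failures in $(a,b_2]$ have the risk-set sizes $m_i=m_0-2i$, $i=0,1,\dots$

On $\Omega_0$ put $j_1=\lfloor(m_0-\rho n)/2\rfloor$. For $0\le j\le j_1$, let $\phi_j$ be the value that $g$ would take after $j$ further failures with risk-set sizes $m_0,\dots,m_{j-1}$. This sequence is $\F_a$-measurable. Write $K_t=N(t)-N(a)$. On $\Omega$, for $t\in[a,b_1]$, the next failure after $t$ occurs by time $b_2$. Hence $K_t\le j_1$ and $g(t)=\phi_{K_t}$.

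\emph{Step 3: the sequence $(\phi_j)$ is not too flat.} Let $\varepsilon_j$ be the imbalance of the failure with risk-set size $m_j$ in this continuation. By \eqref{eq:pair}, $\varepsilon_{j+1}\le\varepsilon_j-3/(4n^4)$. Let $j_*$ be the first index $j\le j_1$ with $\varepsilon_j\le0$, or $j_1$ if there is none. By Lemma~\ref{lem:pair}(i),
\[
\phi_{j+1}-\phi_j\ge\frac{3\rho}{4n^4}(j_*-1-j)\quad(j<j_*),\qquad
\phi_{j+1}-\phi_j\le-\frac{3\rho}{4n^4}(j-j_*)\quad(j_*\le j<j_1).
\]
Let $\theta>0$ be a small constant and put $\ell=\theta^2n^{-5/2}$. The constants $C$ below do not depend on $\theta$. On each of the ranges $j\le j_*-\theta n$ and $j\ge j_*+\theta n$, the sequence is monotone with steps of size at least $3\rho\theta/(4n^3)$. For every real $\mu$, therefore,
\begin{equation}
\label{eq:count}
\#\{0\le j\le j_1:\ |j-j_*|\ge\theta n,\ |\phi_j-\mu|\le\ell\}\le2+C\theta\sqrt n .
\end{equation}

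\emph{Step 4: the count $K_t$ cannot concentrate.} The scheme may still choose when to withdraw between two failures. We show that this freedom does not help. Let $\tau_0=a$, and let $\tau_1<\tau_2<\cdots$ be the observed failure times after $a$. If $Y(u)=m_i$, then $Y\ge m_i$ up to time $u$. For Borel $f\ge0$ and $i\le j_1$, the compensator formula and Lemma~\ref{lem:mart}(b) thus give, on $\Omega_0\cap\{\tau_i\le b\}$,
\begin{align*}
&E\bigl[f(\tau_{i+1})\one\{\tau_{i+1}\le b,\ Y(\tau_{i+1})=m_i\}\bigm|\F_{\tau_i}\bigr]\\
&\qquad=\int_{\tau_i}^bf(u)\,m_i\,P\{\tau_{i+1}>u,\ Y(u)=m_i\mid\F_{\tau_i}\}\,du
\le\int_{\tau_i}^\infty f(u)\,m_ie^{-m_i(u-\tau_i)}\,du .
\end{align*}
Let $t\in(a,b_1]$ and $j\le j_1$. On $\Omega\cap\{K_t=j\}$ we have $\tau_j\le t<\tau_{j+1}\le b$, and $Y(\tau_{i+1})=m_i$ for all $i\le j$. Apply the last display successively for $i=j,\dots,0$. It follows that
\[
\pi_j(t):=P(\Omega,\ K_t=j\mid\F_a)
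\]
is at most the probability that a pure birth process with rates $m_0,m_1,\dots$, started from state $0$ at time $a$, is in state $j$ at time $t$. Solving its forward equations, with $p=1-e^{-2(t-a)}$ and $L=\lceil m_0/2\rceil$, we obtain
\[
\pi_j(t)\le\binom{m_0/2}{j}p^j(1-p)^{m_0/2-j}\le e^{b-a}\binom Ljp^j(1-p)^{L-j}.
\]
Binomial probabilities are at most $C\{Lp(1-p)\}^{-1/2}$, and each integrates to $1/(L+1)$ over $p\in[0,1]$. Since $L\ge\rho n/2$ and $dp/dt\ge c$,
\begin{equation}
\label{eq:pi}
\pi_j(t)\le\frac{C}{\sqrt{n(t-a)}},\qquad \int_a^{b_1}\pi_j(t)\,dt\le\frac Cn .
\end{equation}

\emph{Step 5: conclusion.} Condition on $\F_a$. For the at most $2\theta n+1$ indices with $|j-j_*|<\theta n$, use the second bound in \eqref{eq:pi}. For the other indices, use the first bound and \eqref{eq:count} with $\mu=Eg(t)$. This gives
\[
\int_a^{b_1}P\{\Omega,\ |g(t)-Eg(t)|\le\ell\}\,dt\le C\theta+Cn^{-1/2}.
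\]
By Chebyshev's inequality, $(b_1-a)/3\le U/\ell^2+C\theta+Cn^{-1/2}$. For a sufficiently small fixed $\theta$ we conclude that $U\ge c\ell^2=c\theta^4n^{-5}$.
\end{proof}

\section{Derivation of the Rate \texorpdfstring{$n^{-10/3}$}{n\^{}(-10/3)}}
\label{sec:ten}

For $\sqrt n\le B\le n$, put
\[
d_n=(n/B^2)^{1/3}\in[n^{-1/3},1].
\]
The constants in this section do not depend on $B$. The scale $d_n$ arises as follows. In a window of length $d$, failures add noise of order $\sqrt{d/n}$ to $g$. A typical window contains at most the order $Bd$ of withdrawals, and these move $g$ by the order $Bd^2/n$. The two effects balance at $d=d_n$.

\subsection{The lower bound}

\begin{proposition}[Lower bound under non-vanishing drift]
\label{prop:low10}
Let $\rho^*<\rho<S(b)$ and $\sqrt n\le B\le n$. Every scheme in $\mathcal C_n(\rho)$ with $W(b)\le B$ almost surely has $V_n\ge cn^{-3}d_n$.
\end{proposition}

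\begin{proof}
Take $\gamma$ and $A_s$ from Lemma~\ref{lem:drift}. Let $\theta>0$ be a small constant, on which the constants $C$ will not depend, and put
\[
\delta=\theta d_n,\qquad \ell=\theta\sqrt{\delta/n}.
\]
For $s\in[a,b-\delta]$, write $u=s+\delta$, $m=Y(s+)$, $k=N(u)-N(s)$ and $w_s=W(u)-W(s)$. Then $\int_a^{b-\delta}w_s\,ds\le B\delta$.

Among the $m$ subjects at risk just after $s$, let $\Pi$ be the number who fail by time $u$, whether observed or not. By Lemma~\ref{lem:mart}(a), given $\F_s$ the count $\Pi$ is binomial with parameters $m$ and $1-e^{-\delta}$. Also $\Pi\ge k$, and by (A2),
\[
E(\Pi-k)=E\int_s^u\sum_i\one\{s<C_i<t\le T_i\}\,dt\le\delta\,Ew_s .
\]

On $A_s$, the value of $g$ after $x<m$ further failures and no withdrawals would be
\[
\Phi_s(x)=\Bigl(1-\frac xm\Bigr)^2g(s)+r(s)\hS(s)\,\frac xm\Bigl(1-\frac xm\Bigr).
\]
This polynomial is $\F_s$-measurable, and $m\Phi_s'(x)=\beta(s)+O(x/m)$. Hence $|\Phi_s'|\le C/n$ on $[0,m]$. For small $\theta$, moreover, $\Phi_s'$ has constant sign and $|\Phi_s'|\ge\gamma/(2n)$ on $[0,2m\delta]$.

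On $\En$, the $i$th observed failure in $(s,u]$ has a risk-set size that is at least $\rho n$ and lies between $m-i+1-w_s$ and $m-i+1$. Replacing it by $m-i+1$ changes the corresponding factor of $\hS$, and the corresponding term of $n\hH$, by at most $Cw_s/n^2$. Thus $|g(u)-\Phi_s(k)|\le Ckw_s/n^2$. On $A_s\cap\En\cap\{\Pi\le2m\delta\}$ we therefore have
\[
|g(u)-\Phi_s(\Pi)|\le Z_s:=\frac Cn(\delta w_s+\Pi-k).
\]
The error terms satisfy
\[
\int_a^{b-\delta}EZ_s\,ds\le\frac{CB\delta^2}{n}=C\theta^{1/2}\ell .
\]
With $\mu=Eg(u)$, it follows that
\begin{align*}
P(A_s\cap\En)\le{}&P\{|g(u)-\mu|>\ell\}+P(Z_s>\ell)+P(A_s,\ \Pi>2m\delta)\\
&+P\{A_s,\ \Pi\le2m\delta,\ |\Phi_s(\Pi)-\mu|\le2\ell\}.
\end{align*}
The third term is at most $C/(n\delta)$ by Chebyshev's inequality. In the fourth, $\Pi$ is confined to an $\F_s$-measurable set of at most $1+8n\ell/\gamma$ integers. Each has conditional probability at most $C(n\delta)^{-1/2}$, so this term is at most $C\theta+C(n\delta)^{-1/2}$. Integrating over $s$ and applying Lemma~\ref{lem:drift} gives
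\[
\gamma-\delta\le\frac1{\ell^2}\int_a^b\Var\{g(t)\}\,dt+C\theta^{1/2}+C(n\delta)^{-1/2}.
\]
Here $\delta\le\theta$ and $n\delta\ge\theta n^{2/3}$. For a sufficiently small fixed $\theta$, the integral is therefore at least $\gamma\ell^2/2=\gamma\theta^3d_n/(2n)$.
\end{proof}

\subsection{A feedback construction}

Withdrawals can only raise the drift of $g$. To obtain control in both directions, we let $g$ track a curve that requires a steady rate of withdrawals. The scheme can then correct downward by pausing.

\begin{proposition}[Feedback withdrawals]
\label{prop:up10}
Let $\rho,\alpha>0$ with $\rho+\alpha<S(b)$. For every integer $B\in[\sqrt n,\alpha n]$ there is a scheme with
\[
W(b)\le B,\qquad P(\En)\ge1-Ce^{-cn},\qquad \sup_{t\le b}\Var\{\hG_n(t)\}\le Cn^{-3}d_n .
\]
\end{proposition}

\begin{proof}
\emph{The scheme.} Put $z(t)=e^t-1$ and $\kappa=B/\{4nz(b)\}$. With $r=n\hS/Y(\cdot+)$ as before, define
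\[
v(t)=z(t)+\tfrac12\kappa z(t)^2-e^{2t}g(t),\qquad x(t)=r(t)-1-\kappa z(t).
\]
While fewer than $B$ subjects have been withdrawn and at least two remain at risk, withdraw one subject whenever
\begin{equation}
\label{eq:rule}
v\ge0\quad\text{and}\quad x\le\sqrt{\kappa v}.
\end{equation}
A failure at the same instant is processed first, and \eqref{eq:rule} is checked again after each withdrawal. Between failures and withdrawals, $(v,x)$ moves continuously and deterministically. Since \eqref{eq:rule} is a closed condition and at most $B$ withdrawals occur, the rule defines a scheme. Initially $v=x=0$, so the first withdrawal takes place at time zero.

Let $\mathcal G$ be the event that at least $(\rho+\alpha)n$ lifetimes exceed $b$. Then $P(\mathcal G^c)\le Ce^{-cn}$, and $Y(b+)\ge\rho n$ on $\mathcal G$. The pathwise arguments below are made on $\mathcal G$ and for times in $[0,b]$.

Let $\tau_B$ be the time of the $B$th withdrawal, with $\tau_B=\infty$ if there is none. A withdrawal leaves $v$ unchanged and raises $r$ by at most $C/n$. The right-continuous processes $v$ and $x$ therefore have two properties:
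\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $s<\tau_B$ and $v(s)\ge0$, then $x(s)\ge\sqrt{\kappa v(s)}$.
\item If a withdrawal occurs at $s$, then $v(s)\ge0$ and $x(s)\le\sqrt{\kappa v(s)}+C/n$.
\end{enumerate}

\emph{The disturbance.} Let $D(t)=e^{2t}g(t)-\int_0^tr\,dz$, so that
\begin{equation}
\label{eq:v}
v(t)=-\int_0^tx\,dz-D(t).
\end{equation}
By \eqref{eq:drift}, $d(e^{2t}g)=e^{2t}\{r\hS+O(n^{-1})\}\,dt+e^{2t}J\,dM$. With the martingale $L(t)=\int_0^{t\wedge\sigma}e^{2s}J(s)\,dM(s)$, we obtain
\begin{equation}
\label{eq:D}
|D(t)-D(s)|\le|L(t)-L(s)|+C(\xi_n+n^{-1})(t-s),\qquad s\le t .
\end{equation}
Define
\[
\omega(t)=\sup_{s\le t}\Bigl[|D(t)-D(s)|-\frac{\kappa}{16}\{z(t)-z(s)\}^2\Bigr],\qquad D^*=\sup_{t\le b}|D(t)| .
\]
Then $0\le\omega(t)\le2D^*$. For fixed $t$, abbreviate $\Delta_s=z(t)-z(s)$.

\emph{A lower bound on $v$.} Let $s$ be the last withdrawal time in $[0,t]$. Then $r$ is constant on $[s,t]$, and \eqref{eq:v} and (P2) give
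\[
-v(t)\le-v(s)+\sqrt{\kappa v(s)}\,\Delta_s-\tfrac12\kappa\Delta_s^2+D(t)-D(s)+C/n .
\]
The first two terms on the right sum to at most $\kappa\Delta_s^2/4$. Hence $-v(t)\le\omega(t)+C/n$.

\emph{An upper bound on $v$.} We claim that $v(t)\le\omega(t)$ for $t\le\tau_B$. Suppose instead that $\zeta=v(t)-\omega(t)>0$. The function $F(s)=\int_s^tx\,dz-\kappa\Delta_s^2/8$ is continuous and vanishes at $t$. By \eqref{eq:v},
\[
v(s)\ge\zeta+F(s)+\kappa\Delta_s^2/16,\qquad s\le t .
\]
If $F\ge-\zeta$ on $[s_0,t]$, then (P1) gives $x(s)\ge\kappa\Delta_s/4$ on $[s_0,t)$, and integration gives $F(s_0)\ge0$. Going backward from $t$, the function $F$ can thus never reach $-\zeta$, and so $F(0)\ge0$. It follows that $v(0)\ge\zeta$, which contradicts $v(0)=0$.

\emph{Exhaustion of the withdrawals.} Suppose $\tau_B\le b$. Each withdrawal multiplies $r$ by at least $1+1/n$, so $r(\tau_B)\ge1+B/n$. Hence $x\ge3B/(4n)$ on $[\tau_B,b]$. By (P2) and $v(\tau_B)\le2D^*$,
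\[
\frac{3B}{4n}\le\sqrt{2\kappa D^*}+\frac Cn,
\]
which forces $D^*\ge c\kappa$. Since $x\ge0$ after $\tau_B$, equation \eqref{eq:v} also gives $v(t)\le v(\tau_B)+2D^*\le4D^*$ for $t\ge\tau_B$. Altogether, on $\mathcal G$,
\begin{equation}
\label{eq:track}
|v(t)|\le\omega(t)+C/n+4D^*\one\{D^*\ge c\kappa\},\qquad t\le b .
\end{equation}

\emph{Moments.} By \eqref{eq:D} and Lemma~\ref{lem:mart}, $E\{(D^*)^4\one_{\mathcal G}\}\le Cn^{-2}$. On $\mathcal G$, the last term of \eqref{eq:track} thus has second moment at most
\begin{equation}
\label{eq:small}
\frac{C}{n^2\kappa^2}\le\frac{C}{B^2}=\frac{Cd_n^3}{n}\le\frac{Cd_n}{n}.
\end{equation}
Since $\Delta_s\ge t-s$, inequality \eqref{eq:D} also gives
\[
\omega(t)\le\omega_1+\frac{C(\xi_n+n^{-1})^2}{\kappa},\qquad
\omega_1=\sup_{s\le t}\Bigl\{|L(t)-L(s)|-\frac\kappa{32}(t-s)^2\Bigr\}.
\]
The second moment of the term containing $\xi_n$ is again bounded as in \eqref{eq:small}.

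For $\omega_1$ we use a dyadic decomposition, in the manner of \citet{KP90}. Let $L^*(d)$ be the supremum of $|L(t)-L(s)|$ over $s\in[(t-d)\vee0,t]$. Lemma~\ref{lem:mart}(c) gives $EL^*(d)^4\le Cd^2/n^2$ for $d\ge1/n$. Using $(p-q)_+^2\le p^4/q^2$ for $p\ge0$ and $q>0$, we get
\begin{align*}
E\omega_1^2&\le EL^*(d_n)^2+\sum_{i\ge0}E\Bigl\{L^*(2^{i+1}d_n)-\frac{\kappa\,4^id_n^2}{32}\Bigr\}_+^2\\
&\le\frac{Cd_n}n+\sum_{i\ge0}\frac{C\,4^{-i}}{B^2d_n^2}\le\frac{Cd_n}n .
\end{align*}
Off $\mathcal G$ we use $|v|\le Cn$. Since $g(t)+e^{-2t}v(t)$ is deterministic, $\Var\{g(t)\}\le Ev(t)^2\le Cd_n/n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:budget}}

Propositions~\ref{prop:up7} and~\ref{prop:low7} give Theorem~\ref{thm:main}(ii) and the universal bound. For (i), apply Proposition~\ref{prop:low10} with $B=n$, which is no restriction, and Proposition~\ref{prop:up10} with $B=\lfloor\alpha n\rfloor$ for some $\alpha\in(0,S(b)-\rho)$. In both cases $d_n\asymp n^{-1/3}$. The upper bounds are uniform in $t$, and $V_n\le C\sup_{a\le t\le b}\Var\{\hG_n(t)\}$, so the statement about the supremum follows.

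For Theorem~\ref{thm:budget}, choose $\rho\in(\rho^*,S(b)-\alpha)$. Since $Y(b)\ge\#\{i:T_i>b\}-W(b)$, every scheme with $W(b)\le\alpha n$ belongs to $\mathcal C_n(\rho)$. If $B\ge\sqrt n$, Propositions~\ref{prop:low10} and~\ref{prop:up10} give the assertion. If $B<\sqrt n$, apply Proposition~\ref{prop:low10} with $\sqrt n$ in place of $B$. The matching upper bound is attained without censoring, where $g=\hS(1-\hS)$ and $\Var\{g(t)\}\le\Var\{\hS(t)\}\le1/(4n)$. \qed

\section{Consequences for the Corrected Variance Formula}
\label{sec:Rcorr}

\subsection{The largest possible overstatement}

The estimator \eqref{eq:Rcorr} stays on the scale $n^{-3}$ whatever the scheme. Theorem~\ref{thm:main} therefore determines how far it can exceed its target.

\begin{theorem}[Sharp order of overstatement]
\label{thm:over}
Let $\nu=1/3$ under the assumptions of Theorem~\ref{thm:main}\textup{(i)}, and $\nu=4$ under those of Theorem~\ref{thm:main}\textup{(ii)}. Put
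\[
\mathcal R_n=\frac1{V_n}\int_a^b\Rc(t)\lambda(t)\,dt .
\]
Every scheme in $\mathcal C_n(\rho)$ has $\mathcal R_n\le Cn^\nu$ on $\En$. There are schemes with $P(\En)\to1$ for which
\[
P(\mathcal R_n\ge cn^\nu)\to1,\qquad\text{while}\qquad
\frac{\hS_n(t)-S(t)}{\hG_n(t)^{1/2}}\xrightarrow{d}N(0,1)\quad\text{for each }t\in[a,b].
\]
In case \textup{(ii)}, these schemes also satisfy $P[\Rc(t)\ge cn^4\Var\{\hG_n(t)\}]\to1$ for each $t\in[a,b]$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main} and the upper bound in Appendix Lemma~\ref{lem:Rorder}. For the others, take the schemes that attain the rates in Theorem~\ref{thm:main}, and work on $\En$ with $\xi_n$ below a small constant.

By \eqref{eq:Hrep}, for $s<t\le b$,
\[
n\hH(t)-n\hH(s)\ge\frac1{\hS(t)}-\frac1{\hS(s)}\ge t-s-C\xi_n .
\]
The times at which $n\hH$ lies within $\theta$ of $0$ or of $1$ therefore have total length at most $4\theta+C\xi_n$. For a small fixed $\theta$, Lemma~\ref{lem:Rorder} gives $\int_a^b\Rc(t)\,dt\ge cn^{-3}$, and hence $\mathcal R_n\ge cn^\nu$. In case (ii) we have $n\hH(t)\ge1/\hS(t)-1\ge1+c$ on $[a,b]$, so that $\Rc(t)\ge cn^{-3}$ at each such time.

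Now fix $t\in[a,b]$. We have $\Var\{g(t)\}\to0$, and $\hS(t)\{1-\hS(t)\}\le g(t)\le C$ on $\En$. Every subsequence therefore has a further subsequence along which $g(t)$ converges in probability to a constant $g_0>0$. By \eqref{eq:KM}, the process $\sqrt n\{e^s\hS(s)-1\}$, stopped at $\sigma$, is a martingale with jumps $O(n^{-1/2})$. Its predictable variation at $t$ is
\[
\int_0^{t\wedge\sigma}\frac{ne^{2s}\hS(s-)^2}{Y(s)}\,ds=n\hH(t)+o_p(1)\xrightarrow{P}e^{2t}g_0,
\]
where the equality follows from Lemma~\ref{lem:mart}(c) and~(d). The martingale central limit theorem \citep[Theorem~II.5.1]{ABGK93} gives $\sqrt n\{\hS(t)-S(t)\}\xrightarrow{d}N(0,g_0)$ along the subsequence. The studentized limit does not depend on $g_0$, which completes the proof.
\end{proof}

\subsection{The number of withdrawals that can be tolerated}

Consider random censorship with censoring times $C_i^0$. A \emph{$B$-perturbation} of it is a scheme with $C_i\le C_i^0$ for all $i$, where the inequality is strict for at most $B$ subjects. These subjects and their withdrawal times may be chosen adaptively.

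\begin{theorem}[Exact tolerance]
\label{thm:tolerance}
Assume \textup{(A1)}, fix $t\in(0,b]$, and fix a random censorship model with $y(b)>0$ and $v_G(t)>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $B_n=o(\sqrt n)$, then along every sequence of $B_n$-perturbations,
\[
n^3\Var\{\hG_n(t)\}\to v_G(t),\qquad \Rc(t)/\Var\{\hG_n(t)\}\xrightarrow{P}1 .
\]
\item If $\limsup B_n/\sqrt n>0$, then no sequence $\widehat R_n$ of functions of the observed data satisfies $\widehat R_n/\Var\{\hG_n(t)\}\xrightarrow{P}1$ along every sequence of $B_n$-perturbations.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Outside an event of exponentially small probability, the perturbed and unperturbed samples both have at least $ny(b)/2$ subjects at risk at time $b$. The perturbation deletes at most $B_n$ failures and changes each remaining risk-set size by at most $B_n$. It therefore changes $\hS(t)$ and $n\hH(t)$ by $O(B_n/n)$. The same holds for the three sums in \eqref{eq:Rcorr} after multiplication by $n^3$, $n^2$ and $n^3$, respectively. Hence $n^3\Rc(t)$ changes by $o_p(1)$. Since $0\le g\le n$, the change in $g(t)$ has $L^2$-norm $O(B_n/n)+O(ne^{-cn})=o(n^{-1/2})$. Both assertions now follow from \eqref{eq:known}.

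(ii) Pass to a subsequence with $B_n\ge B_n':=\lfloor\theta\sqrt n\rfloor$ for some $\theta>0$. Toss an independent fair coin at time zero. On heads withdraw the first $B_n'$ subjects at once, and on tails do nothing. Greenwood's estimator is then distributed as an equal mixture of its unperturbed versions for the sample sizes $n-B_n'$ and $n$. By \eqref{eq:known} and the law of total variance,
\[
n^3\Var\{\hG_n(t)\}\to v':=v_G(t)+\tfrac14\theta^2S(t)^4h(t)^2>v_G(t).
\]
Relative consistency under this scheme means that $n^3\widehat R_n\to v'$ in probability. The unperturbed law of the data is at most twice the mixture law, so the same convergence holds without the perturbation. There, relative consistency requires the limit $v_G(t)$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:disc}

Greenwood's formula and its extension to variances depend on censoring in different ways. The former estimates the predictable variation of a martingale, which is determined by the realized risk sets. The latter must also account for the variation of the risk sets between repetitions of the study, and this depends on the censoring rule. The i.i.d.\ assumption of \citet{Rod24} can be relaxed by $o(\sqrt n)$ arbitrary withdrawals, and in this respect $\Rc$ is as robust as any estimator can be. It cannot be replaced by independent censoring in the counting-process sense, where even the order of the variance changes. Theorem~\ref{thm:tolerance}(ii) does not exclude estimators that are given the censoring rule.

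Our schemes make the reported standard error reproducible. They do not make it small: by \eqref{eq:sandwich}, $n\hG_n$ is at least the binomial value $\hS_n(1-\hS_n)$.

Several questions remain open. Theorem~\ref{thm:main} omits the boundary cases $\rho=\rho^*$, and $S(a)=1/2$ with $\rho<\rho^*$. There we show only that the minimal order lies between $n^{-7}$ and $n^{-10/3}$. We have not determined sharp constants, or whether the order $n^{-10/3}$ can be attained without knowledge of the hazard. Finally, a scheme aimed at one preassigned time could concentrate its withdrawals just before that time, so the minimal variance at a single time may be smaller than the rates found here.

\section{Appendix}

We keep the unit hazard and the notation of Section~\ref{sec:path}. The first lemma collects standard counting-process facts in the form used above.

\begin{lemma}[Martingale facts]
\label{lem:mart}
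Every scheme has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $s<u\le b$. Given $\F_s$, the events $\{T_i\le u\}$ for the subjects with $T_i>s$ are independent, each with probability $1-e^{-(u-s)}$.
\item For a stopping time $\tau$ and $u\le b$, on $\{\tau\le u\}$,
\[
E\Bigl[\one\{N(u)=N(\tau)\}\exp\Bigl(\int_\tau^uY(s)\,ds\Bigr)\Bigm|\F_\tau\Bigr]=1 .
\]
\item If $K$ is predictable with $|K|\le1/n$, and $d\ge1/n$, then
\[
E\sup_{s\le u\le(s+d)\wedge b}\Bigl|\int_s^uK\,dM\Bigr|^4\le\frac{Cd^2}{n^2}.
\]
\item $E\xi_n^4\le Cn^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (A2), the processes $e^t\one\{T_i>t\}$ are bounded martingales of finite variation on $[0,b]$. They have no common jumps, so their product over any set $I$ of subjects is a martingale. If all subjects in $I$ survive $s$, the conditional probability that they all survive $u$ is thus $e^{-|I|(u-s)}$. These probabilities determine the joint law.

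(b) As a process in $u$, the variable inside the expectation is the stochastic exponential of $-\{M(u)-M(u\wedge\tau)\}$. It is bounded by $e^{nb}$ and is therefore a martingale.

(c) By the Burkholder--Davis--Gundy inequality, the left side is at most
\[
Cn^{-4}E\{N((s+d)\wedge b)-N(s)\}^2 .
\]
The increment of $N$ is at most the number of lifetimes in the interval, which is binomial with mean at most $nd$. Its second moment is thus at most $nd+n^2d^2\le2n^2d^2$.

(d) Since $d\hS=-\hS(\cdot-)\,dN/Y$,
\begin{equation}
\label{eq:KM}
e^t\hS(t)-1=-\int_0^t\frac{e^s\hS(s-)}{Y(s)}\,dM(s),\qquad t\le\sigma .
\end{equation}
The integrand is at most $e^b/(\rho n)$, so (c) applies.
\end{proof}

\begin{lemma}[Pathwise order of the corrected estimator]
\label{lem:Rorder}
On $\En$, for all $t\le b$ and with $\widetilde H=n\hH(t)$,
\[
\tfrac23\,\hS(t)^4\,\widetilde H(\widetilde H-1)^2-\frac Cn\le n^3\Rc(t)\le C .
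\]
\end{lemma}

\begin{proof}
Put $x_0=0$ and $x_j=n\hH(t_j)$, and let $w(x)=n/n_j$ for $x\in(x_{j-1},x_j]$. On $\En$ we have $1\le w\le1/\rho$, $\widetilde H\le C$ and $x_j-x_{j-1}\le C/n$. After multiplication by $n^3$, the $(i,j)$ term of the double sum in \eqref{eq:Rcorr} equals
\[
\{2n/n_i-1+O(n^{-1})\}(x_i-x_{i-1})(x_j-x_{j-1}).
\]
Treat the single sums in the same way. With all integrals taken over $[0,\widetilde H]$, this gives
\begin{align*}
\frac{n^3\Rc(t)}{\hS(t)^4}
&=2\widetilde H^3+\int w^2\,dx-4\widetilde H\int w\,dx+2\int(2w-1)(\widetilde H-x)\,dx+O(n^{-1})\\
&=\int(w-2x)^2\,dx+\tfrac23\widetilde H^3-\widetilde H^2+O(n^{-1}).
\end{align*}
The upper bound follows. For the lower bound, note that
\[
x_{j-1}\le\sum_{i=n_j+1}^n\frac n{i(i-1)}=\frac n{n_j}-1 .
\]
Hence $w(x)\ge1+x-C/n$ and $(w-2x)^2\ge(1-x)_+^2-C/n$. Finally,
\[
\int(1-x)_+^2\,dx+\tfrac23\widetilde H^3-\widetilde H^2=
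\begin{cases}
\widetilde H(\widetilde H-1)^2,&\widetilde H\le1,\\
\tfrac13(2\widetilde H+1)(\widetilde H-1)^2,&\widetilde H\ge1,
\end{cases}
\]
and both expressions are at least $\tfrac23\widetilde H(\widetilde H-1)^2$.
\end{proof}

\end{document}
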